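\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,square]{natbib}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\MC}{\mathrm{MC}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{\bf Short Proofs for Truthful Interval Covering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Truthful Interval Covering, $n\ge 2$ agents report unit intervals on a line. A mechanism places one more unit interval, and each agent pays the length of her interval that remains uncovered. Deligkas, Filos-Ratsikas and Voudouris gave a tight bound of $2-2/n$ on the approximation ratio of deterministic truthful mechanisms for the social cost, with proofs written for even $n$. We give a short, self-contained proof that the best ratio is $(n-1)/\lceil n/2\rceil$ for every $n\geq 2$. This equals $2-2/n$ for even $n$ and is slightly smaller for odd $n$. The lower bound comes from one extremal choice in a finite set of instances. The upper bound comes from counting agents at each point of the optimal interval. The same count proves the known $5/3$ guarantee of the randomized {\sc Uniform-Statistic} mechanism, without moving or rounding any interval.
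\end{abstract}

\section{Introduction}

The \emph{Truthful Interval Covering} (TIC) problem of \citet{DFV24} asks where to place a \emph{covering interval} on a line so as to serve $n$ agents, each of whom has a private interval of her own. One may think of a shared service that runs for one hour, and of users who each need it during a particular hour. The cost of an agent is the length of the part of her interval that is not covered. A mechanism is \emph{truthful} if no agent can lower her cost by lying about where her interval is. Its quality is measured by comparing the \emph{social cost}, the sum of the agents' costs, with the optimum.

For intervals of known and equal length, the main theorem of \citet{DFV24} says that following the median agent gives an approximation ratio of $2-2/n$, and that no deterministic truthful mechanism does better. They also show that a lottery over three agents achieves $5/3$. These statements are simple, but their proofs are intricate. The purpose of this paper is to supply simple ones.

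\subsection{Our Contribution}
All our results concern intervals of known, equal length and $n\ge2$ agents.
\begin{itemize}
\item In Section~\ref{sec:det} we prove the main theorem in the following form: for the social cost, the best approximation ratio of a deterministic truthful mechanism is exactly
\[
\frac{n-1}{\lceil n/2\rceil}=
\begin{cases}
2-\frac{2}{n} & \text{if $n$ is even,}\\[2pt]
2-\frac{4}{n+1} & \text{if $n$ is odd.}
\end{cases}
\]
The lower bound assumes nothing beyond truthfulness; in particular, the mechanism need not be anonymous. The bound $2-2/n$ is stated in \citep{DFV24} without a parity condition, but the proofs there treat even $n$. The formula above shows that, for odd $n$, it is valid as an upper bound but not as a lower bound.

\item In Section~\ref{sec:rand} we use the counting lemma behind the deterministic upper bound to prove that {\sc Uniform-Statistic} has ratio at most $5/3$ for the social cost. With its three ranks rounded up, this holds for every $n\ge 2$.
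\end{itemize}
For completeness, Section~\ref{sec:max} derives the tight deterministic bound of $2$ for the max cost from standard facility location arguments. None of our proofs relies on an external result.

\subsection{Related Work and Discussion}

TIC belongs to approximate mechanism design without money, a line of research begun by \citet{PT13} and surveyed, for facility location, by \citet{CFLLW21}. The truthfulness of order statistics is classical \citep{Moulin80}. Two papers are directly relevant to ours.

The first is that of \citet{DFV24}, whose arXiv version we use for theorem numbers and descriptions of proofs. Their lower bound (Theorem~3.3) starts from two distant groups and repeatedly moves a covered agent, whom truthfulness forces the covering interval to follow (Lemma~3.2). We take both of these ideas from them. They then run an induction over families of instances, with two kinds of moves and three possible outcomes of a move, and keep track of both the position of the covering interval and the number of agents it meets. Our contribution is to replace this induction by an extremal choice. We confine agent $i$ to a grid in $[0,2i]$ and maximize the sum of the positions, so that a single move gives a contradiction. For the upper bounds, they optimize a ratio over several classes of agents (Theorem~3.1), and transform instances into worst-case ones through a long case analysis (Theorem~4.2).

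The second is that of \citet{Vou26}, which contains the simplest earlier analysis of the upper bounds that we know of. It rounds all positions after a common random shift, selects a favorable shift by the probabilistic method, and then spreads out the agents that are not at the optimum. The result is an exact formula, in terms of blocks of consecutive ranks, for the ratio of any lottery over order statistics. The upper bounds of Sections~\ref{sec:det} and~\ref{sec:rand} can be deduced from that formula, and the blocks and the two cost values in our Lemma~\ref{lem:count} are the ones that appear there. What we add is that the reduction is unnecessary: the blocks are already present in the original instance, one at each point of the optimal interval. That paper does not revisit the general deterministic lower bound.

\section{The Setting}\label{sec:setting}

Let $N=\{1,\dots,n\}$ be the set of agents, where $n\ge2$. Agent $i$ has the interval $I_i=[s_i,s_i+1]$, and we say that she is \emph{at} $s_i$. An \emph{instance} is a vector $\bs\in\mathbb{R}^n$ of such positions. Her cost for the covering interval $C=[y,y+1]$ is
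\[
\cost_i(C)=1-|I_i\cap C|=\min\{1,|s_i-y|\}.
\]
The social cost and the max cost of $C$ are $\SC(C)=\sum_i\cost_i(C)$ and $\MC(C)=\max_i\cost_i(C)$.

A deterministic mechanism $\calM$ maps each instance to a position $y=\calM(\bs)$ for the covering interval. It is \emph{truthful} if, whatever the others report, each agent minimizes her cost by reporting her true position. A lottery over deterministic truthful mechanisms, drawn independently of the reports, is \emph{universally truthful}. The \emph{approximation ratio} of a mechanism for an objective is the least $\rho$ such that, on every instance, its (expected) objective value is at most $\rho$ times the optimal one.

\begin{definition}
For $k\in N$, the \emph{$k$-th order statistic} places the covering interval at the $k$-th smallest reported position. {\sc Median} is the case $k=\lceil n/2\rceil$.
\end{definition}

\begin{lemma}\label{lem:truthful}
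Every order statistic is truthful. Hence every report-independent lottery over order statistics is universally truthful.
\end{lemma}

\begin{proof}
Let $y$ be the output when agent $i$ reports truthfully. If $s_i=y$, her cost is $0$. If $s_i<y$, a misreport cannot increase the number of reports smaller than $y$. The output therefore remains at least $y$, and her cost does not drop. The case $s_i>y$ is symmetric.
\end{proof}

\section{Social Cost: Deterministic Mechanisms}\label{sec:det}

We begin with the upper bound. To compare the interval $I_k$ of an agent with an optimal interval $O$, we give $I_k$ credit for covering other agents only inside $O$. The two social costs can then be compared point by point.

Number the agents so that $s_1\le\dots\le s_n$. For a point $t$ and an agent $k$, let
\[
B(t)=\{i: t\in I_i\},\qquad u(t)=n-|B(t)|,\qquad
c_k(t)=\begin{cases}u(t)&\text{if }k\in B(t),\\ n-1&\text{otherwise.}\end{cases}
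\]
Since $i\in B(t)$ means $t-1\le s_i\le t$, the set $B(t)$ is a (possibly empty) block of consecutive agents. If it omits $k$, then it omits all of $1,\dots,k$ or all of $k,\dots,n$. Thus
\begin{equation}\label{eq:miss}
k\notin B(t)\quad\Longrightarrow\quad u(t)\ge\min\{k,\,n+1-k\}.
\end{equation}

\begin{lemma}\label{lem:count}
For every unit interval $O$ and every agent $k$,
\[
\SC(O)=\int_O u(t)\,dt\qquad\text{and}\qquad \SC(I_k)\le\int_O c_k(t)\,dt .
\]
\end{lemma}

\begin{proof}
For the equality, sum $\cost_i(O)=|O\setminus I_i|$ over all agents. For the inequality, note that $\cost_k(I_k)=0$ and sum
\[
\cost_i(I_k)=1-|I_i\cap I_k|\le |O\setminus(I_i\cap I_k)|
\]
over $i\neq k$. The number of agents $i\ne k$ with $t\notin I_i\cap I_k$ is exactly $c_k(t)$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every $n\ge2$, the approximation ratio of {\sc Median} for the social cost is at most $(n-1)/\lceil n/2\rceil$.
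\end{theorem}

\begin{proof}
Let $m=\lceil n/2\rceil$ and $\rho=(n-1)/m\ge1$. If $m\in B(t)$, then $c_m(t)=u(t)$. Otherwise $c_m(t)=n-1$, and $u(t)\ge m$ by~\eqref{eq:miss}. In both cases $c_m(t)\le\rho\, u(t)$, so Lemma~\ref{lem:count} gives $\SC(I_m)\le\rho\,\SC(O)$ for every $O$.
\end{proof}

We now prove the matching lower bound. We fix a group that the mechanism does not serve, and push the other agents towards it as far as we can while it remains unserved. In this proof the indices are just names of agents, and do not indicate their order on the line.

\begin{theorem}\label{thm:lower}
For every $n\ge2$, the approximation ratio of any deterministic truthful mechanism $\calM$ for the social cost is at least $(n-1)/\lceil n/2\rceil$.
\end{theorem}

\begin{proof}
Put $\lfloor n/2\rfloor$ agents at $0$ and the others at $2n$. Wherever $\calM$ places the covering interval, the agents of one of these two groups have cost $1$. After reflecting the line and renaming the agents if necessary, we may assume that this group is at $2n$ and consists of the agents $h+1,\dots,n$, where $h\le\lceil n/2\rceil\le n-1$.

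Fix $\eps\in(0,1)$, and call an instance \emph{admissible} if
\begin{enumerate}
\item[(a)] each agent $i\le h$ is at an integer multiple of $\eps$ in $[0,2i]$, and
\item[(b)] each agent $i>h$ is at $2n$ and has cost $1$ under $\calM$.
\end{enumerate}
The starting instance is admissible, and there are only finitely many admissible instances. Choose one, $\bs$, that maximizes $\sum_i s_i$, and let $y=\calM(\bs)$.

We claim that at most one agent has cost less than $1-\eps$ in $\bs$. Suppose that two agents $i<j$ do, so that $s_i$ and $s_j$ are both at distance less than $1-\eps$ from $y$. By (b) we have $j\le h$, and by (a),
\[
s_j+\eps<s_i+2\le 2i+2\le 2j .
\]
So the instance $\bs'$ obtained by moving agent $j$ to $s_j+\eps$ satisfies (a). In $\bs'$, agent $j$ could secure a cost less than $1$ by reporting $s_j$, because $|s_j+\eps-y|<1$. By truthfulness, her cost in $\bs'$ is less than $1$, and hence
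\[
\calM(\bs')<s_j+\eps+1<2j+1\le 2n-1 .
\]
So $\bs'$ satisfies (b) as well. It is therefore admissible and has a larger sum than $\bs$, a contradiction.

By the claim, the social cost of $\calM$ on $\bs$ is at least $(n-1)(1-\eps)$. Placing the covering interval at $2n$ costs at most $h\le\lceil n/2\rceil$. Letting $\eps\to0$ completes the proof.
\end{proof}

Lemma~\ref{lem:truthful} and Theorems~\ref{thm:upper} and~\ref{thm:lower} together prove the main theorem.

\section{Social Cost: Randomized Mechanisms}\label{sec:rand}

Lemma~\ref{lem:count} applies equally well to lotteries. We consider the mechanism of \citet{DFV24}, with the ranks rounded so that it is defined for every $n$.

\begin{definition}[{\sc Uniform-Statistic}]
Let $\ell=\lceil n/3\rceil$, $m=\lceil n/2\rceil$ and $r=\lceil 2n/3\rceil$. Run the $\ell$-th, the $m$-th or the $r$-th order statistic, each with probability $1/3$.
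\end{definition}

\begin{theorem}\label{thm:rand}
For every $n\ge2$, {\sc Uniform-Statistic} is universally truthful and has approximation ratio at most $5/3$ for the social cost.
\end{theorem}

\begin{proof}
Universal truthfulness follows from Lemma~\ref{lem:truthful}. Number the agents from left to right again. By Lemma~\ref{lem:count}, it suffices to show that $c_\ell+c_m+c_r\le5u$ at every point $t$, which we omit from the notation. Recall that each term equals $u$ if its agent is in $B$, and is at most $n$ in any case.
\begin{itemize}
\item If $B$ contains neither $\ell$ nor $r$, then it lies before $\ell$, between $\ell$ and $r$, or after $r$. Each of these ranges has at most $n/3$ agents. So $u\ge 2n/3$, and the sum is at most $3n\le 9u/2$.
\item If $B$ contains $\ell$ or $r$ but not $m$, then $u\ge n/2$ by~\eqref{eq:miss}, and the sum is at most $u+2n\le5u$.
\item If $B$ contains $\ell$ or $r$ and also $m$, then two of the terms equal $u$. By~\eqref{eq:miss}, the remaining term is at most $3u$. \qedhere
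\end{itemize}
\end{proof}

\begin{remark}
More generally, suppose that rank $k$ is drawn with probability $p_k$, and write $p(B)=\sum_{k\in B}p_k$. If $B=B(t)$ is neither empty nor $N$, then
\[
\sum_k p_kc_k(t)=\Bigl(1+\frac{|B|-1}{n-|B|}\bigl(1-p(B)\bigr)\Bigr)u(t),
\]
and otherwise $\sum_k p_kc_k(t)\le u(t)$. By Lemma~\ref{lem:count}, the ratio of the lottery is at most the maximum of the factor in parentheses over all nonempty proper blocks. This is the upper-bound half of the exact formula of \citet[Theorem~1]{Vou26}.
\end{remark}

\section{Max Cost}\label{sec:max}

The remaining tight bound of \citet{DFV24} for equal lengths concerns the max cost. It follows from the arguments that \citet{PT13} use for facility location, which carry over directly.

\begin{theorem}
For every $n\ge2$ and the max cost, every order statistic has approximation ratio at most $2$, and every deterministic truthful mechanism has approximation ratio at least $2$.
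\end{theorem}

\begin{proof}
For all agents $i,k$ and every unit interval $O$,
\[
\cost_i(I_k)=|I_i\setminus I_k|\le|I_i\setminus O|+|O\setminus I_k|=\cost_i(O)+\cost_k(O)\le2\,\MC(O).
\]
For the lower bound, put agent $n$ at $1$ and the others at $0$, and let $y$ be the output. If $y\notin(0,1)$, the max cost is $1$, whereas the position $1/2$ achieves $1/2$. If $y\in(0,1)$, move agent $n$ to $y$. She can obtain cost $0$ by reporting $1$, so a truthful mechanism must still output $y$. The max cost is then $y$, whereas the position $y/2$ achieves $y/2$.
\end{proof}

\section{Open Problems and Directions}

The best ratio of randomized mechanisms for the social cost remains unknown. \citet{Vou26} shows that, for $n\ge4$, the optimal lottery over order statistics has ratio $\frac32-\frac{1}{2\lfloor n/2\rfloor}$, and proves a lower bound of $9/8$ for universally truthful mechanisms with four agents. The instance chosen in the proof of Theorem~\ref{thm:lower} depends on the deterministic mechanism, so that proof does not give an instance that is hard for a whole lottery. It would be interesting to know whether a similar extremal choice can be made for randomized mechanisms.

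\end{document}
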